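# A two-sided likelihood ratio inequality with applications to testing under loss of identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the positive part of a log-likelihood ratio lies between the positive parts of two parabolas, for every sample and over the whole model. This gives a short proof of Gassiat's expansion of the likelihood ratio test statistic under loss of identifiability and contiguous alternatives. The proof needs neither a preliminary rate of convergence nor differentiability in quadratic mean. We also show that the path property used in the original theorem is necessary for its conclusion.

**Résumé :** Nous encadrons la partie positive du logarithme d'un rapport de vraisemblance par celles de deux paraboles, pour tout échantillon et sur le modèle entier. Il en résulte une preuve courte du développement, dû à Gassiat, de la statistique de test en l'absence d'identifiabilité et sous des alternatives contiguës. Nous montrons aussi que la propriété de chemins utilisée dans le théorème original est nécessaire à sa conclusion.

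## 1 Introduction

Consider stationary observations $X_1,X_2,\dots$ with law $\mathbb P$, whose marginal density $f$ with respect to a measure $\nu$ belongs to a model $\mathcal G$. Write

$$\ell_n(g)=\sum_{i=1}^n\log g(X_i),\qquad \Lambda_n=\sup_{g\in\mathcal G}\big(\ell_n(g)-\ell_n(f)\big).$$

The norm and scalar product of $L^2(fd\nu)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. Following Gassiat [4], we describe each $g\neq f$ by a radius and a normalized score,

$$r_g=\Big\|\frac gf-1\Big\|_2,\qquad s_g=\frac1{r_g}\Big(\frac gf-1\Big),$$

and call $\mathcal S$ the set of all $s_g$. As in [4], it is understood that $g$ vanishes where $f$ does and that $r_g<\infty$, so that the scores have mean 0 and variance 1.

The main result of [4], its Theorem 3.1, expresses the likelihood ratio test (LRT) statistic $\Lambda_n$ through the limits of $s_g$ as $r_g\to0$. It requires no identifiable parametrization, and therefore applies to mixtures. Its proof has three stages. A one-sided inequality involving the negative parts of the scores gives a $\sqrt n$ rate, once these negative parts are shown to be uniformly nondegenerate. A Taylor expansion at that rate gives the upper bound. Differentiability in quadratic mean along paths then gives contiguity and, by exhausting the limit scores with finite sets, the lower bound.

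Liu and Shao [6] obtained such an expansion from a quadratic approximation in Hellinger neighborhoods, and Azaïs, Gassiat and Mercadier [1] treated general mixtures. The closest simplification we know is due to Zhang and Volgushev [13]. They keep the upper bound argument of [1] and [4], and avoid differentiability in quadratic mean in the lower bound by assuming that the model is star-shaped, which finite mixture models generally are not. The recent work of Le, Pham, Rinaldo and Ho [5] also proves a rate first and then expands locally.

Here both bounds come from a single inequality. Put $x_+=\max\{x,0\}$ and

$$W_n(s)=\frac1{\sqrt n}\sum_{i=1}^ns(X_i),\qquad M_n=\sup_{s\in\mathcal S}|W_n(s)|,$$

$$\eta_n=\sup_{s\in\mathcal S}\Big|\frac1n\sum_{i=1}^ns^2(X_i)-1\Big|+\frac{2M_n}{\sqrt n}\,\sup_{s\in\mathcal S}\max_{i\le n}|s(X_i)|.$$

**Inequality 1.1** *For every $g\ne f$ in $\mathcal G$, with $t=\sqrt n\,r_g$,*

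$$\Big(tW_n(s_g)-(1+\eta_n)\frac{t^2}2\Big)_+\le\big(\ell_n(g)-\ell_n(f)\big)_+\le\Big(tW_n(s_g)-(1-\eta_n)\frac{t^2}2\Big)_+.$$

There is no restriction on $t$. Since $f\in\mathcal G$, the supremum of the middle term is $\Lambda_n$. Once $\eta_n$ is known to be small, it therefore remains only to maximize a parabola.

Two earlier ideas are related to this inequality. Absorbing the product of a sample mean and a sample maximum into the variance is Owen's device for bounding the Lagrange multiplier in empirical likelihood [8]; see also Peng and Schick [9]. Enclosing a log-likelihood between two quadratics, locally and up to an additive error, is the bracketing method of Spokoiny [10]. Taking positive parts is what makes the enclosure global here.

Section 2 shows that $\eta_n\to0$ and, as a by-product, recovers the order estimation theorem of [4]. The main theorem is in section 3, and section 4 shows that its path condition is necessary. Section 5 contains the proof of inequality 1.1. The main theorem depends only on this inequality, Lemma 2.1 and the bracketing central limit theorem. Outer probabilities are used when measurability fails.

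## 2 Tightness of the marginal likelihood ratio and mixtures with Markov regime

A bracket of size $\varepsilon$ is a set $\{s:l\le s\le u\}$ with $l,u\in L^2(fd\nu)$ and $\|u-l\|_2\le\varepsilon$. Consider the assumption

**(T):** for each $\varepsilon>0$, finitely many brackets of size $\varepsilon$ cover $\mathcal S$, and $M_n=O_{\mathbb P}(1)$.

The next lemma combines two standard facts, both also used in [4].

**Lemma 2.1** *If $(X_i)$ is ergodic and (T) holds, then $\eta_n=o_{\mathbb P}(1)$.*

**Proof.** One finite cover provides $F\in L^2(fd\nu)$ with $|s|\le F$ for all $s\in\mathcal S$. For $\varepsilon>0$,

$$\mathbb P\Big(\max_{i\le n}F(X_i)>\varepsilon\sqrt n\Big)\le\varepsilon^{-2}\int_{F>\varepsilon\sqrt n}F^2fd\nu\longrightarrow0,$$

so the second term of $\eta_n$ is $o_{\mathbb P}(1)$. Now cover $\mathcal S$ by finitely many brackets of size $\varepsilon$, with endpoints truncated to $[-F,F]$. If $l\le s\le u$, then $|s^2-l^2|\le2F(u-l)$, and this bound has mean at most $2\varepsilon\|F\|_2$. By the law of large numbers for the finitely many functions $l^2$ and $F(u-l)$, the upper limit of the first term of $\eta_n$ is almost surely at most $4\varepsilon\|F\|_2$. Let $\varepsilon\to0$. ∎

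The rest of this section is not needed later. Let $(\varphi_\theta)_{\theta\in\Theta}$ be densities indexed by a compact finite-dimensional set, and let $(Y_i)$ be a stationary irreducible Markov chain on a finite subset of $\Theta$. Given $(Y_i)$, let the $X_i$ be independent with densities $\varphi_{Y_i}$. The sequence $(X_i)$ is then ergodic.

Let $\mathcal G_p$ consist of the mixtures of at most $p$ densities $\varphi_\theta$, take $\mathcal G=\mathcal G_P$, and let $p_0$ be the least $p$ with $f\in\mathcal G_p$. The estimator $\hat p$ maximizes $\sup_{\mathcal G_p}\ell_n-a_n(p)$ over $p\le P$. Assume:

**(A1):** $a_n(p)/n\to0$, and $a_n(p)-a_n(p')\to+\infty$ whenever $p>p'$.

**(A2):** each map $\theta\mapsto\varphi_\theta(x)$ is continuous, and $\{\log g:g\in\mathcal G\}$ has an envelope in $L^1(fd\nu)$.

**Theorem 2.1** *If (A1), (A2) and (T) hold, then $\mathbb P(\hat p=p_0)\to1$.*

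This contains Theorem 2.1 of [4]. The assumption made there in place of (T) is that $\mathcal S$ has a finite bracketing entropy integral for the mixing norm $\|\cdot\|_{2,\beta}\ge\|\cdot\|_2$ of [3]. Under that assumption $W_n$ converges weakly in $\ell^\infty(\mathcal S)$ [3, Theorem 1], so (T) holds.

**Proof.** Inequality 1.1 gives $\Lambda_n\le M_n^2$ when $\eta_n\le1/2$. Hence $\Lambda_n=O_{\mathbb P}(1)$ by Lemma 2.1. The event $\hat p=p$ implies

$$\sup_{g\in\mathcal G_p}\big(\ell_n(g)-\ell_n(f)\big)\ge a_n(p)-a_n(p_0).\tag{1}$$

For $p>p_0$, the left side is at most $\Lambda_n$ and the right side tends to infinity.

For $p<p_0$ we use the classical argument, as in [4]. A class that is continuous in a compact parameter and has an integrable envelope has finite $L^1$ bracketing numbers [11, Example 19.8]. By the ergodic theorem, the left side of (1) divided by $n$ thus tends to $-\inf_{g\in\mathcal G_p}\int f\log(f/g)\,d\nu$. This limit is negative, because the integral is a positive continuous function of a compact parameter. The right side of (1) is $o(n)$.

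In both cases the probability of (1) tends to 0. ∎

## 3 Expansion and local power of the LRT under loss of identifiability

From now on the observations are independent. Let $N(\varepsilon)$ be the least number of brackets of size $\varepsilon$ covering $\mathcal S$. The entropy assumption of [4] is

**(B):** $\displaystyle\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon<+\infty.$

Let $\mathcal D$ be the set of $L^2$ limits of sequences $s_{g_j}$ with $r_{g_j}\to0$. As in [4], it is taken to be nonempty.

A supremum over $\mathcal D$ requires a choice of versions. Fix, for each $k$, a minimal cover of $\mathcal S$ by brackets of size $2^{-k}$. After a diagonal extraction, the sequence defining $d\in\mathcal D$ converges almost everywhere and eventually stays in one bracket of each cover. We take its pointwise upper limit as $d$. The same brackets then cover $\mathcal S\cup\mathcal D$, so this class also satisfies (B).

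Ossiander's theorem ([7]; [11, Theorem 19.5]) states that a class with finite bracketing entropy integral is Donsker. In particular $\sup_{\mathcal S\cup\mathcal D}|W_n|=O_{\mathbb P}(1)$ and, for every sequence $\delta_n\to0$,

$$\sup\big\{|W_n(s)-W_n(s')|:\ s,s'\in\mathcal S\cup\mathcal D,\ \|s-s'\|_2\le\delta_n\big\}=o_{\mathbb P}(1).\tag{2}$$

The setting of [4] also includes the property that every limit score is tangent to a path in the model:

**(R):** for every $d\in\mathcal D$, $\displaystyle\inf_{g\in\mathcal G}\Big\|\frac gf-1-ud\Big\|_2=o(u)$ as $u\downarrow0$.

This is a regularity condition of Chernoff's type [2]. In [4] it is displayed just before the theorem, as a consequence of the definition of $\mathcal D$, and is used both to define the alternatives and to prove the lower bound. It does not in fact follow from that definition, so we state it explicitly; Liu and Shao [6] also assume a path condition. Nothing is lost, since section 4 shows that the expansion is false whenever (R) fails.

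Finally, let $\mathbb P_n=(g_n\nu)^{\otimes n}$, where the $g_n$ are any densities that vanish where $f$ does and satisfy $n\|g_n/f-1\|_2^2\le C$ for some constant $C$. This covers the null hypothesis and the contiguous alternatives of [4].

**Theorem 3.1** *If (B) and (R) hold, then*

$$\Lambda_n=\frac12\sup_{d\in\mathcal D}\big(W_n(d)\big)_+^2+o_{\mathbb P_n}(1).$$

**Proof.** There are positive numbers $\delta_n\to0$ such that, for large $n$:

(a) if $0<r_g\le n^{-1/4}$, then $\|s_g-d\|_2\le\delta_n$ for some $d\in\mathcal D$;

(b) if $d\in\mathcal D$ and $0<u\le n^{-1/4}$, then $\|s_g-d\|_2+|r_g/u-1|\le\delta_n$ for some $g\ne f$.

Indeed, the closure of $\mathcal S$ is compact by (B). Every sequence $s_{g_j}$ with $r_{g_j}\to0$ thus has a limit point in $\mathcal D$, which gives (a). The functions $d\mapsto\inf_{g\neq f}(\|s_g-d\|_2+|r_g/u-1|)$ are 1-Lipschitz and tend pointwise to 0 as $u\downarrow0$, by (R). They converge uniformly because $\mathcal D$ is totally bounded, which gives (b).

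Let $\varepsilon_n$ be the supremum in (2) for this $\delta_n$, and put $Z_n=\sup_{\mathcal D}W_n$. By Lemma 2.1, the event $\{\eta_n\le1/2,\ 4M_n\le n^{1/4}\}$ has $\mathbb P$-probability tending to 1. We claim that on this event, for large $n$,

$$\frac{1-\delta_n^2}{1+\eta_n}\,(Z_n-\varepsilon_n)_+^2\ \le\ 2\Lambda_n\ \le\ \frac1{1-\eta_n}\,(Z_n+\varepsilon_n)_+^2.\tag{3}$$

For the upper bound, take $g\neq f$ and $t=\sqrt n\,r_g$. If $t>n^{1/4}$, the right side of inequality 1.1 is at most $(tM_n-t^2/4)_+=0$. Otherwise $W_n(s_g)\le Z_n+\varepsilon_n$ by (a), and maximizing the parabola in $t$ gives the bound.

For the lower bound, take any $d\in\mathcal D$ with $z=W_n(d)-\varepsilon_n>0$. Since $d$ lies in the closure of $\mathcal S$, we have $z\le M_n\le n^{1/4}$. Apply (b) with $\sqrt n\,u=z/(1+\eta_n)$. It yields $g$ with $W_n(s_g)\ge z$ and $t=\lambda z/(1+\eta_n)$, where $|\lambda-1|\le\delta_n$. The left side of inequality 1.1 gives

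$$2\Lambda_n\ge2tz-(1+\eta_n)t^2=\frac{1-(\lambda-1)^2}{1+\eta_n}\,z^2\ge\frac{1-\delta_n^2}{1+\eta_n}\,z^2.$$

Taking the supremum over $d$, and recalling that $\Lambda_n\ge0$, proves (3).

Since $Z_n=O_{\mathbb P}(1)$ while $\delta_n$, $\varepsilon_n$ and $\eta_n$ are $o_{\mathbb P}(1)$, (3) proves the theorem under $\mathbb P$. The likelihood ratio $\prod_{i\le n}(g_n/f)(X_i)$ has second moment $(1+\|g_n/f-1\|_2^2)^n\le e^C$ under $\mathbb P$. The usual Cauchy–Schwarz argument gives, for every event $E$ depending on $X_1,\dots,X_n$,

$$\mathbb P_n(E)^2\le e^C\,\mathbb P(E).\tag{4}$$

The remainder is therefore also $o_{\mathbb P_n}(1)$. ∎

Let $W$ be the Gaussian limit of $W_n$ on $\mathcal S\cup\mathcal D$ under $\mathbb P$. It is centered, with covariance $\langle\cdot,\cdot\rangle$ and bounded paths. We recover Corollary 3.1 of [4].

**Corollary 3.1** *Suppose that (B) and (R) hold, and that $h_n=\sqrt n(g_n/f-1)$ tends in $L^2(fd\nu)$ to $cd_0$, where $c\ge0$ and $d_0\in\mathcal D$. Then the limit law of $\Lambda_n$ under $\mathbb P_n$ is that of*

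$$\frac12\sup_{d\in\mathcal D}\big(W(d)+c\langle d,d_0\rangle\big)_+^2.$$

**Proof.** Let $a$ be a finite linear combination of elements of $\mathcal S\cup\mathcal D$. Both $a$ and $h_n$ are centered, and $\sqrt n(e^{\mathrm ia/\sqrt n}-1)\to\mathrm ia$ in $L^2$ by dominated convergence. Hence

$$\begin{aligned}\int e^{\mathrm ia/\sqrt n}g_n\,d\nu&=\int e^{\mathrm ia/\sqrt n}fd\nu+\frac1{\sqrt n}\int\big(e^{\mathrm ia/\sqrt n}-1\big)h_nfd\nu\\&=1+\frac1n\Big(\mathrm ic\langle a,d_0\rangle-\frac12\|a\|_2^2\Big)+o\Big(\frac1n\Big).\end{aligned}$$

Taking $n$-th powers identifies the finite-dimensional limits of $W_n$ under $\mathbb P_n$. By (4), the equicontinuity (2) also holds under $\mathbb P_n$. On a totally bounded index set these two properties give weak convergence [11, Theorem 18.14]. Thus, under $\mathbb P_n$,

$$W_n\rightsquigarrow W+c\langle\cdot,d_0\rangle\quad\text{in }\ell^\infty(\mathcal S\cup\mathcal D).\tag{5}$$

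Conclude by Theorem 3.1 and the continuous mapping theorem. ∎

**Remark.** The proofs remain valid if $\mathcal S\cup\mathcal D$ is only assumed to be Donsker. A centered Donsker class is totally bounded, satisfies $x^2\,\mathbb P(\sup_s|s(X_1)|>x)\to0$ as $x\to\infty$, and has squares that obey the uniform law of large numbers in probability [12, section 2.3 and Lemma 2.10.14]. So $\eta_n=o_{\mathbb P}(1)$ again.

## 4 Necessity of the path condition

Assumption (B) does not imply (R). Let $f$ be uniform on $\{-1,1\}$, and let $\mathcal G$ consist of $f$ and the densities $f(x)(1+4^{-k}x)$, $k\ge1$. Both $\mathcal S$ and $\mathcal D$ reduce to the function $x$, so (B) holds. At $u=2\cdot4^{-k}$, the infimum in (R) equals $u/2$.

The next result shows that the expansion fails in this example, and that Theorem 3.1 covers every model satisfying (B) for which the expansion is true.

**Theorem 4.1** *If (B) holds and $2\Lambda_n=\sup_{d\in\mathcal D}(W_n(d))_+^2+o_{\mathbb P}(1)$, then (R) holds.*

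**Proof.** Fix $d\in\mathcal D$. Choose $K>0$ such that $\sup|W|<K$ with positive probability, and let $c>2K$. Let $d_n$ be $d$ truncated at $\pm n^{1/4}$ and then centered. For large $n$, $g_n=f(1+cd_n/\sqrt n)$ is a density. Statements (4) and (5), whose proofs do not use (R), apply to it with $d_0=d$. For every large $n$ there is therefore a sample for which

$$\sup_{s\in\mathcal S\cup\mathcal D}|W_n(s)-c\langle s,d\rangle|\le K,\qquad\eta_n\le\frac Kc,\qquad2\Lambda_n>(c-2K)^2.$$

The last property comes from $W_n(d)\ge c-K$ and the assumed expansion. By inequality 1.1, some $g\ne f$ satisfies, with $t=\sqrt n\,r_g$,

$$2t\big(c\langle s_g,d\rangle+K\big)-(1-\eta_n)t^2>(c-2K)^2.$$

This forces $t\le4(c+K)\le6c$, and then

$$\|ts_g-cd\|_2^2\le c^2-(c-2K)^2+2Kt+\eta_nt^2\le52Kc.$$

Let $\rho(u)$ be the infimum in (R), and put $u_n=c/\sqrt n$. We have shown that $\rho(u_n)/u_n\le\sqrt{52K/c}$ for large $n$. Since $\rho$ is 1-Lipschitz and $u_{n+1}/u_n\to1$, it follows that $\limsup_{u\downarrow0}\rho(u)/u\le\sqrt{52K/c}$. Let $c\to\infty$. ∎

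## 5 Proof of inequality 1.1

For $x>-1$, put $\psi(x)=x-\log(1+x)\ge0$. Then

$$\psi(x)=\int_0^x\frac y{1+y}\,dy,\qquad\frac{x^2}2-\psi(x)=\int_0^xy\,\frac y{1+y}\,dy.$$

The factor $y/(1+y)$ has constant sign between 0 and $x$, so

$$\Big|\frac{x^2}2-\psi(x)\Big|\le|x|\,\psi(x).\tag{6}$$

Set $x_i=(g/f)(X_i)-1=ts_g(X_i)/\sqrt n\ge-1$ and

$$L=\sum_{i=1}^n\log(1+x_i),\qquad A=\sum_{i=1}^nx_i,\qquad Q=\frac12\sum_{i=1}^nx_i^2,\qquad m=\max_{i\le n}|x_i|.$$

We have $L=\ell_n(g)-\ell_n(f)$ and $A=tW_n(s_g)$, and the definition of $\eta_n$ gives $|Q-t^2/2|+m|A|\le\eta_nt^2/2$. It is thus enough to prove

$$(A-Q-m|A|)_+\le L_+\le(A-Q+m|A|)_+.\tag{7}$$

When $L>-\infty$, summing (6) over the $x_i$ gives

$$|L-(A-Q)|\le m(A-L).\tag{8}$$

If $L\ge0$, the right side of (8) is at most $m|A|$, and (7) follows. If $L<0$, we only need $A-Q-m|A|\le0$. This is clear when $m\ge1$, which includes the case $L=-\infty$. When $m<1$, (8) gives $A-Q-m|A|\le(1-m)L<0$. ∎
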